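\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\kd}{\kappa_{\mathrm{det}}}
\newcommand{\kr}{\kappa_{\mathrm{rand}}}

\begin{document}
\title{An Optimal Deterministic Protocol for Sequential Asymptotic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the herding model, agents guess an unknown state one after another, each using a private signal and the guesses made before hers. Cheng, Hann-Caruthers and Tamuz showed that cooperative agents with bounded signals can learn the state without randomizing.

How fast can they learn? We give a deterministic protocol in which the $n$\textsuperscript{th} agent errs with probability at most $(\kappa+o(1))/n$ for an explicit constant $\kappa$, and we prove that no deterministic protocol has a smaller constant. The constant depends on the \emph{entropy} of the signals as well as on their informativeness. As a result, determinism costs nothing when signals are noisy, and costs an unbounded factor as they become accurate.

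The result extends to all finite sets of signals and actions, to many states, and to agents who do not know the signal distributions.
\end{abstract}

\section{Introduction}

People who face the same decision one after another can usually see what was chosen before them, but not why. The standard model of this situation has an unknown state $\theta\in\{0,1\}$, with prior probabilities $\pi_0,\pi_1>0$, and agents $1,2,\ldots$ who each try to match it. Agent $n$ sees the earlier actions and a private signal $s_n\in\{0,1\}$, and then takes an action $a_n\in\{0,1\}$. Given the state, the signals are independent and equal to $1$ with probability $q_\theta$, where $0<q_0<q_1<1$.

Selfish Bayesian agents end up in a herd, which is wrong with positive probability~\cite{banerjee,bhw}. Cooperative agents can do better. Cheng, Hann-Caruthers and Tamuz~\cite{cht} gave a deterministic protocol that achieves \emph{asymptotic learning}, meaning that $\PP[a_n\ne\theta]\to0$. Their bound on this probability is $2n^{-\eps^2}$, where $\eps<1/4$ depends on $q_0$ and $q_1$. Peres, R\'acz, Sly and Stuhl~\cite{prss} obtained an error of order $1/n$ with a randomized protocol.

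This leaves two questions: what is the smallest error that a deterministic protocol can achieve, and is anything lost by giving up randomization? In this paper we answer both. Let $h$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy, with natural logarithms, and put
\[
\kd=\sum_{\theta\in\{0,1\}}\pi_\theta\,\frac{\min\{q_\theta,1-q_\theta\}}{\min\{d(q_\theta\|q_{1-\theta}),\,h(q_\theta)\}},
\qquad
\kr=\sum_{\theta\in\{0,1\}}\pi_\theta\,\frac{\min\{q_\theta,1-q_\theta\}}{d(q_\theta\|q_{1-\theta})}.
\]

\begin{theorem}
\label{thm:main}
There is a deterministic protocol with
\[
\PP[a_n\ne\theta]\le\frac{\kd+o(1)}{n},
\]
and every deterministic protocol has $\limsup_n n\,\PP[a_n\ne\theta]\ge\kd$. Both statements hold for randomized protocols with $\kr$ in place of $\kd$.
\end{theorem}

The two terms in the denominator of $\kd$ come from two tasks that revealed signals must perform. The first is to supply evidence. For agent $n$ to err with probability about $1/n$, the public log-likelihood ratio must reach about $\log n$. The second is to supply randomness. An agent who reveals her signal is wrong with constant probability, so agent $n$ can be given this duty only with probability $O(1/n)$. Without coins, the history itself must decide who gets the duty, and we show that its entropy must therefore also reach about $\log n$. Accurate signals carry much evidence and little entropy. With such signals, deterministic agents have to keep revealing after they have all the evidence they need. Our protocol shows that these are the only two obstacles, and that the same signals can be used in full for both tasks.

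Theorem~\ref{thm:main} is a special case of Theorem~\ref{thm:general}, which allows any finite sets of signals and actions and a possibly infinite set of states. There the optimal constant is the value of a linear program, and one protocol attains it in all states at once. Theorem~\ref{thm:general} also gives the exact trade-off between the error of each agent and the total number of mistakes. These results are asymptotic. For a bound that holds for every $n$, Proposition~\ref{prop:warmup} replaces the $2n^{-\eps^2}$ of~\cite{cht} by $6\lceil\eps^{-2}\rceil/n$ under the same hypotheses.

We leave two questions open. What is the second-order term of the optimal error? And how much of the history must each agent see for the optimal constant to remain attainable?

\subsection{Related Work}

The model goes back to~\cite{banerjee,bhw}. Rational agents do learn when signals are unbounded~\cite{ss}, and randomized constructions for bounded signals appear in~\cite{adlo,dot}. The idea of letting revealed signals select the next revealing agents is due to~\cite{cht}, and we build on it. Sugano~\cite{sugano} recently constructed deterministic observation networks on which Bayesian agents learn, with error $o(\exp(-(\log n)^c))$ for every $c<1$. Wan, Xia, Li and Moscibroda~\cite{wxlm} showed that, for a known number $n$ of agents, the least expected total number of mistakes is $\Theta(\log n)$.

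The sharpest earlier result we know on the error of individual agents is that of~\cite{prss} (see also~\cite{hs}). There the prior is uniform and $q_1=1-q_0=q$. Each agent privately and independently becomes a revealer with a prescribed probability, and otherwise acts as a Bayesian. Theorem~1.1 of~\cite{prss} states that the infimum of $\limsup_n n\,\PP[a_n\ne\theta]$ over these protocols is
\begin{equation}
\label{eq:prss}
\kappa_\star=\frac{1}{1-y+y\log y},\qquad\text{where } y=\frac{z-1}{\log z}\text{ and }z=\frac{q}{1-q}.
\end{equation}
We optimize over all protocols. In Section~\ref{sec:binary} we check that $\kr\le\kappa_\star/8$ for every $q$, and that $\kd=\kr$ exactly when $q$ is at most a threshold $q^*\approx0.752$. For very accurate signals $\kd$ exceeds $\kappa_\star$, so no deterministic protocol can match the protocol of~\cite{prss} in that range. Some values follow.
\begin{center}
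\begin{tabular}{l|cccc}
$q$ & $0.6$ & $0.75$ & $0.9$ & $0.99$\\ \hline
$\kappa_\star$ (random revealers~\cite{prss}) & $39.6$ & $3.70$ & $0.484$ & $0.0223$\\
$\kd$ (all deterministic protocols) & $4.93$ & $0.455$ & $0.308$ & $0.179$\\
$\kr$ (all protocols) & $4.93$ & $0.455$ & $0.0569$ & $0.00222$
\end{tabular}
\end{center}

We borrow several tools. Viewing the agents as a single experimenter who chooses maps from signals to actions is the approach of Smith, S{\o}rensen and Tian~\cite{sst}. Without its entropy constraint, our linear program is of the kind that governs cumulative regret in bandit and partial monitoring problems~\cite{lr,gl,khn}. Fact~1 below is the usual argument from that literature. So is the plan of solving the program for an estimated state, with a fallback when a check fails (see, e.g.,~\cite{gl,ls}). Extracting randomness from the rank of a string among those with the same counts is the method of Elias~\cite{elias}. What we add is the entropy constraint, and a deterministic schedule that meets the resulting bound for every individual agent.

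\section{Model}
\label{sec:model}

Signals lie in a finite set $S$ and actions in a finite set $A$. We identify a state $\theta$ with its signal distribution, which must give positive probability to every $s\in S$. The set $\Theta$ of possible states may be finite or infinite. Each state has a correct action $\alpha(\theta)\in A$. We assume that $\alpha$ is not constant, and that no state $\theta$ is a limit of states whose correct action differs from $\alpha(\theta)$. The last condition always holds when $\Theta$ is finite. The agents know $\Theta$ and $\alpha$. Under $\PP_\theta$, the signals $s_1,s_2,\ldots$ are i.i.d.\ with law $\theta$.

A \emph{deterministic protocol} is a sequence of functions $f_n$, with $a_n=f_n(a_1,\ldots,a_{n-1},s_n)$. In a \emph{randomized protocol} the functions may also depend on private or shared coins, which are independent of the signals and have the same law in all states. We write
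\[
e_n(\theta)=\PP_\theta[a_n\ne\alpha(\theta)],\qquad M_n(\theta)=\sum_{i=1}^n e_i(\theta).
\]
A protocol that always plays the same action is perfect in some states, so a lower bound for each state separately needs a mild restriction.

\begin{definition}[Consistency]
A protocol is consistent if $M_n(\theta)\le n^{o(1)}$ for every $\theta\in\Theta$.
\end{definition}

Given the earlier actions and the coins, an agent applies some map from $S$ to $A$ to her signal. We call a non-constant map $\phi:S\to A$ a \emph{rule}, and write $\Phi$ for the finite set of rules. The \emph{cost} of $\phi$ is $c_\theta(\phi)=\PP_\theta[\phi(s_1)\ne\alpha(\theta)]$. Since $\phi$ is not constant,
\[
c_\theta(\phi)\ge\gamma_\theta:=\min_{s\in S}\theta(s)>0.
\]

A \emph{profile} is a family $p=(p_\phi)_{\phi\in\Phi}$ in which $p_\phi$ is a distribution on $\phi(S)$. We regard a state $\theta$ as a profile, with $\theta_\phi$ the law of $\phi(s_1)$. Let $\|p-p'\|=\max_{\phi,a}|p_\phi(a)-p'_\phi(a)|$. Every signal is separated from all the others by some rule, so our assumptions give
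\[
\sigma_\theta:=\inf\{\|\theta-\lambda\|:\lambda\in\Theta,\ \alpha(\lambda)\ne\alpha(\theta)\}>0.
\]
Let $H$ denote entropy and $D$ relative entropy.

\begin{definition}[The Optimal Constants]
\label{def:kappa}
Fix $\beta\in[0,1]$. For an action $a$, a vector $x\in[0,\infty)^\Phi$ and a profile $p$, let
\[
I_a(x,p)=\min\Big\{\inf_{\lambda\in\Theta:\,\alpha(\lambda)\ne a}\ \sum_\phi x_\phi D(p_\phi\|\lambda_\phi),\ \ \frac1\beta\sum_\phi x_\phi H(p_\phi)\Big\},
\]
where the second term is omitted if $\beta=0$. Define
\[
\kappa_\beta(\theta)=\min\{c_\theta\cdot x:\ x\in[0,\infty)^\Phi,\ I_{\alpha(\theta)}(x,\theta)\ge1\}.
\]
\end{definition}

Thus $\kappa_\beta(\theta)$ is the least cost of one unit of evidence against every competing state together with $\beta$ units of entropy. As a function of $x$, $I_a$ is an infimum of linear functions with nonnegative coefficients. It is therefore nondecreasing, positively homogeneous, superadditive and upper semicontinuous. The program is feasible, because $H(\theta_\phi)>0$ and Pinsker's inequality gives $\sum_\phi D(\theta_\phi\|\lambda_\phi)\ge2\sigma_\theta^2$ whenever $\alpha(\lambda)\neq\alpha(\theta)$. The feasible set is closed and the costs are positive, so the minimum is attained.

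\begin{theorem}
\label{thm:general}
In the model above, the following hold.
\begin{enumerate}
\item[(i)] Some deterministic protocol has $e_n(\theta)\le(\kappa_1(\theta)+o(1))/n$ for every $\theta$. Every consistent deterministic protocol has $\limsup_n n\,e_n(\theta)\ge\kappa_1(\theta)$ for every $\theta$.
\item[(ii)] Both statements hold for randomized protocols with $\kappa_0$ in place of $\kappa_1$. Private coins suffice for the upper bound.
\item[(iii)] Let $0<\beta\le1$. Some deterministic protocol has $e_n(\theta)=O(n^{-\beta})$ and $M_n(\theta)\le(\kappa_\beta(\theta)+o(1))\log n$ for every $\theta$. Every consistent deterministic protocol with $e_n(\theta)=O(n^{-\beta})$ has $M_n(\theta)\ge(\kappa_\beta(\theta)-o(1))\log n$.
\end{enumerate}
\end{theorem}

Throughout, asymptotic notation and the constants $C$ may depend on the model, on $\beta$ and on the true state $\theta$. The value of $C$ may change from line to line.

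\section{Our Deterministic Protocol}

Before describing the protocol we prove two facts that constrain every protocol. They give the lower bounds, and they show what the protocol must aim for.

Fix a consistent protocol and a state $\theta$. Let $N_\phi(n)$ be the expected number, under $\PP_\theta$, of agents among the first $n$ who use the rule $\phi$.

\medskip
{\bf Fact 1.} If $\alpha(\lambda)\ne\alpha(\theta)$, then $\sum_\phi N_\phi(n)D(\theta_\phi\|\lambda_\phi)\ge(1-o(1))\log n$.

\begin{proof}
By the chain rule, the sum is the relative entropy between the joint laws of the coins and $(a_1,\ldots,a_n)$ under $\PP_\theta$ and under $\PP_\lambda$. Let $E$ be the event that more than half of the first $n$ agents play $\alpha(\theta)$. By Markov's inequality, $\PP_\theta[E]\ge1-2M_n(\theta)/n=1-o(1)$ and $\PP_\lambda[E]\le2M_n(\lambda)/n\le n^{-1+o(1)}$. By data processing, the sum is at least
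\[
d(\PP_\theta[E]\,\|\,\PP_\lambda[E])\ge\PP_\theta[E]\log\frac{1}{\PP_\lambda[E]}-\log2\ge(1-o(1))\log n.\qedhere
\]
\end{proof}

{\bf Fact 2.} If the protocol is deterministic and $e_n(\theta)=O(n^{-\beta})$, then $\sum_\phi N_\phi(n)H(\theta_\phi)\ge\beta\log n-O(1)$.

\begin{proof}
Let $v$ be a history of $n$ actions with $\PP_\theta[v]>0$. Take a state $\lambda$ with $\alpha(\lambda)\ne\alpha(\theta)$. All states have full support, so $\PP_\lambda[v]>0$ as well.

After $v$, the actions follow a fixed sequence until some agent uses a rule. Suppose that no agent ever does. Then each later action is determined by $v$, and is wrong in at least one of $\theta$ and $\lambda$. Hence $e_t(\theta)+e_t(\lambda)\ge\min\{\PP_\theta[v],\PP_\lambda[v]\}$ for all $t>n$, which contradicts consistency.

So there is a first agent $t>n$ who uses a rule, and both $t$ and her rule are determined by $v$. It follows that $e_t(\theta)\ge\gamma_\theta\,\PP_\theta[v]$, and so
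\[
\PP_\theta[v]\le\gamma_\theta^{-1}\sup_{t>n}e_t(\theta)=O(n^{-\beta}),
\]
uniformly in $v$. The entropy of $(a_1,\ldots,a_n)$ is therefore at least $\beta\log n-O(1)$. By the chain rule this entropy equals $\sum_\phi N_\phi(n)H(\theta_\phi)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:general}]
Suppose either that $\beta=0$ or that the hypotheses of Fact~2 hold. We show that $\liminf_n M_n(\theta)/\log n\ge\kappa_\beta(\theta)$. We may assume that the lower limit is finite, and we pass to a subsequence that attains it. Since $M_n(\theta)\ge\sum_\phi N_\phi(n)c_\theta(\phi)$ and the costs are positive, the vectors $N(n)/\log n$ are bounded along this subsequence. Let $x$ be a limit point. Fact~1, applied to each $\lambda$, and Fact~2, if $\beta>0$, give $I_{\alpha(\theta)}(x,\theta)\ge1$. So the lower limit is at least $c_\theta\cdot x\ge\kappa_\beta(\theta)$.

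This is the lower bound in (iii). Since $\limsup_n n\,e_n(\theta)\ge\liminf_n M_n(\theta)/\log n$, the case $\beta=0$ gives (ii). In (i), either the upper limit is infinite, or $e_n(\theta)=O(1/n)$ and the case $\beta=1$ applies.
\end{proof}

\subsection{A Warm-Up}

Our way of choosing who reveals is easiest to see in the binary model. We keep the binary tree of~\cite{cht}, but place a block of agents at each node and select nodes by rank.

\begin{proposition}
\label{prop:warmup}
In the binary model, suppose that $\eps<q_0<q_1<1-\eps$ and $q_1-q_0>2\eps$ for some $\eps>0$. There is a deterministic protocol with $e_n(\theta)\le6\lceil\eps^{-2}\rceil/n$ for all $n$ and both $\theta$.
\end{proposition}

\begin{proof}
Let $m=\lceil\eps^{-2}\rceil$, and cut the agents into consecutive blocks of size $m$, numbered from $1$. Level $k\ge0$ consists of the blocks $2^k,\ldots,2^{k+1}-1$. On each level, the agents of exactly one block play their signals. The signals revealed before level $k$ form a string of $km$ i.i.d.\ bits. Let $\rho$ be its lexicographic rank among the strings with the same length and the same number of ones. The revealing block on level $k$ is block $2^k+(\rho\bmod2^k)$. The other agents on the level play $1$ exactly when the mean of the string exceeds $(q_0+q_1)/2$.

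The $K$ strings with a given number of ones are equally likely, and at most $K2^{-k}+1$ of them select a given block. Each string has probability at most $(1-\eps)^{km}$. So a given block on level $k$ reveals with probability at most
\[
2^{-k}+(km+1)(1-\eps)^{km}\le2^{-k}+\big((m+1)e^{-1/\eps}\big)^k\le2\cdot2^{-k}.
\]
In the last step we used that the hypotheses force $\eps<1/4$, so that $(\eps^{-2}+2)e^{-1/\eps}\le18e^{-4}<1/2$. For $k\geq1$, Hoeffding's inequality shows that the mean falls on the wrong side with probability at most $e^{-2km\eps^2}\le2^{-k}$. An agent $n$ on level $k$ has $n<m2^{k+1}$, so $e_n(\theta)\le3\cdot2^{-k}\le6m/n$.
\end{proof}

\subsection{The Protocol}

To reach the optimal constant we make three changes. The agents use rules in the proportions given by the linear program. They check the evidence and, in the rare event that it falls short, collect more. Finally, the chance that agent $t$ starts the revealing is made nearly proportional to $1/t$.

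Fix $\beta\in[0,1]$. For each state $\lambda$, fix a minimizer $x(\lambda)$ of the program that defines $\kappa_\beta(\lambda)$.

A \emph{record} $r$ is a finite sequence of pairs $(\phi,a)$ with $\phi\in\Phi$ and $a\in\phi(S)$. It lists the rules used so far and the actions they produced, without the indices of the agents. The \emph{type} of $r$ lists how often each pair occurs. The type determines the number $k_\phi$ of uses of each rule, and the empirical profile $\hat p$ of their outcomes (we take $\hat p_\phi$ uniform if $k_\phi=0$). Write $k=(k_\phi)_{\phi\in\Phi}$. The \emph{strength} of $r$ is
\[
I(r)=\max_{a\in A}I_a(k,\hat p),
\]
and its \emph{guess} $g(r)$ is the first maximizing action in a fixed order. Both depend only on the type.

Set
\[
n_j=\lceil e^{j^2}\rceil,\qquad b_j=(j+3)^2,\qquad w_j=2j+j^{9/10},\qquad L_j=3|\Phi|j^3,
\]
and fix $j_0\ge2$ such that $n_j\ge2L_j$ for all $j\ge j_0$. For $j\geq j_0$, let $\mu_j$ be the probability distribution on the integers with
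\[
\mu_j(t)=\frac{1}{tZ_j}\quad\text{for }n_j\le t\le n_{j+1}-L_j,
\]
and $\mu_j(t)=0$ elsewhere. The normalizing constant satisfies $Z_j=2j+O(1)$.

We now define the protocol $\Pi_\beta$. The agents before $n_{j_0}$ play a fixed action, and $R_{j_0-1}$ is the empty record. For $j\ge j_0$, \emph{stage} $j$ consists of the agents $n_j\le n<n_{j+1}$, and it extends the record $R_{j-1}$ to a record $R_j$. A run of consecutive agents, called the \emph{burst}, use rules. Every other agent of the stage plays $g(R_{j-1})$. The burst is specified as follows.
\begin{enumerate}
\item \emph{Start.} Among the possible values of $R_{j-1}$, suppose that $K$ have the same type as the actual one. Let $\rho\in\{1,\ldots,K\}$ be the lexicographic rank of the actual one among them. The burst starts at agent
\[
T_j=\min\Big\{t:\ \sum_{t'\le t}\mu_j(t')\ge\rho/K\Big\}.
\]
\item \emph{Main batch.} Let $\hat p$ be the empirical profile of $R_{j-1}$. Let $\theta^{(j)}$ be a state, chosen as a fixed function of $j$ and $\hat p$, with $\|\theta^{(j)}-\hat p\|\le\inf_{\lambda\in\Theta}\|\lambda-\hat p\|+1/j$. Going through the rules in a fixed order, each rule $\phi$ is used by
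\[
\min\big\{j^3,\ \lfloor w_j\,x_\phi(\theta^{(j)})\rfloor+1\big\}
\]
agents. The resulting pairs are appended to the record.
\item \emph{Backup batch.} If the record now has strength less than $b_j$, then each rule is used by $j^3$ further agents, and these pairs are appended too. The record after this step is $R_j$.
\end{enumerate}
The burst has fewer than $L_j$ members, so it ends within the stage. Every agent can work out her role from the earlier actions, so $\Pi_\beta$ is a deterministic protocol. The start times have no effect on which rules are used. In particular, Steps~2 and~3 alone determine the possible values of $R_j$ and its law.

For part (ii) of Theorem~\ref{thm:general} we use a randomized variant $\Pi'$ of $\Pi_0$, which differs only in Step~1. As long as everyone in stage $j$ has played $g(R_{j-1})$, agent $t$ tosses a private coin, and with probability $\mu_j(t)/\sum_{t'\ge t}\mu_j(t')$ she plays a fixed different action. We call the agent who does so $T_j$, and the burst starts at $T_j+1$. Then $T_j$ is visible to all later agents, has law $\mu_j$, and is independent of $R_{j-1}$.

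The upper bounds in Theorem~\ref{thm:general} are contained in the next lemma. Part (i) is the case $\beta=1$.

\begin{lemma}
\label{lem:main}
For every $\beta\in(0,1]$ and every state $\theta$, the protocol $\Pi_\beta$ satisfies
\[
e_n(\theta)\le\frac{\kappa_\beta(\theta)+o(1)}{n}+o(n^{-\beta})
\qquad\text{and}\qquad
M_n(\theta)\le(\kappa_\beta(\theta)+o(1))\log n.
\]
The protocol $\Pi'$ satisfies $e_n(\theta)\le(\kappa_0(\theta)+o(1))/n$ for every $\theta$.
\end{lemma}

\subsection{Analysis}

We deduce Lemma~\ref{lem:main} from Lemmas~\ref{lem:stable}--\ref{lem:guess}. Fix $\beta\in[0,1]$ and the true state $\theta$. Write $a^*=\alpha(\theta)$, $\kappa=\kappa_\beta(\theta)$ and $\gamma=\gamma_\theta$.

The minimizer $x(\lambda)$ need not be continuous in $\lambda$. The first lemma shows that the minimizer for a nearby state is nevertheless almost optimal and almost feasible.

\begin{lemma}
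\label{lem:stable}
There are $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, and a state $\theta'$ and a profile $p$ are both within distance $\delta$ of $\theta$, then
\[
\|x(\theta')\|_1\le C,\qquad c_\theta\cdot x(\theta')\le\kappa+C\delta,\qquad I_{a^*}(x(\theta'),p)\ge1-C\delta.
\]
\end{lemma}

\begin{proof}
Take $\delta_0<\min\{\sigma_\theta,\gamma/8\}$, to be decreased as needed. Then $\alpha(\theta')=a^*$, and hence $|c_{\theta'}(\phi)-c_\theta(\phi)|\le\delta$ for every rule $\phi$.

Let $p'$ and $p''$ be any profiles within $\delta$ of $\theta$. All their entries are at least $\gamma/2$. Hence $p'_\phi(a)\ge(1-4\delta/\gamma)\,p''_\phi(a)$ and $|H(p'_\phi)-H(p''_\phi)|\le C\delta$. For every state $\lambda$,
\[
D(p'_\phi\|\lambda_\phi)+H(p'_\phi)=\sum_a p'_\phi(a)\log\frac1{\lambda_\phi(a)}\ge(1-4\delta/\gamma)\big(D(p''_\phi\|\lambda_\phi)+H(p''_\phi)\big).
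\]
So $D(p'_\phi\|\lambda_\phi)\ge(1-C\delta)D(p''_\phi\|\lambda_\phi)-C\delta$, where $C$ does not depend on $\lambda$. Together with the bound on the entropies, this gives
\begin{equation}
\label{eq:stable}
I_{a^*}(x,p')\ge(1-C\delta)\,I_{a^*}(x,p'')-C\delta\|x\|_1\qquad\text{for all }x\in[0,\infty)^\Phi.
\end{equation}

Taking $x=x(\theta)$, $p'=\theta'$ and $p''=\theta$ shows that $x(\theta)/(1-C\delta)$ is feasible in the program for $\theta'$. Therefore $c_{\theta'}\cdot x(\theta')\le\kappa+C\delta$. Every entry of $c_{\theta'}$ is at least $\gamma/2$, so the first claim follows. The second follows from $c_\theta\cdot x(\theta')\le c_{\theta'}\cdot x(\theta')+\delta\|x(\theta')\|_1$. For the third, apply \eqref{eq:stable} with $x=x(\theta')$, $p'=p$ and $p''=\theta'$.
\end{proof}

Whether an agent is in a burst, and which rule she uses, are settled before her signal is seen. We may therefore generate the records from independent i.i.d.\ sequences, one for each rule $\phi$, with terms of law $\theta_\phi$: the $l$\textsuperscript{th} use of $\phi$ produces the $l$\textsuperscript{th} term of its sequence. Let $G(u,\delta)$ be the event that, for every $\phi$ and every $l\ge u$, the empirical distribution of the first $l$ terms is within $\delta$ of $\theta_\phi$ in each coordinate. By Hoeffding's inequality, for $0<\delta\le1$,
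\begin{equation}
\label{eq:hoeffding}
\PP_\theta[G(u,\delta)^c]\le2|\Phi||A|\sum_{l\ge u}e^{-2l\delta^2}\le C\delta^{-2}e^{-2u\delta^2}.
\end{equation}

\begin{lemma}
\label{lem:burst}
The expected number $B_j$ of mistakes in the burst of stage $j$ is at most $(\kappa+o(1))\,2j$.
\end{lemma}

\begin{proof}
Let $j$ be large. Put $u=\lceil\sqrt j\,\rceil$, $\delta=j^{-1/6}$ and $G=G(u,\delta)$. By \eqref{eq:hoeffding}, $\PP_\theta[G^c]\le Cj^{1/3}e^{-2j^{1/6}}$, and so $L_j\,\PP_\theta[G^c]\to0$.

We first show that on $G$ there is no backup batch in stage $j$. Let $j_0+u\le i\le j$. Every stage uses every rule at least once, so on $G$ the empirical profile of $R_{i-1}$ is within $\delta$ of $\theta$. Hence
\begin{equation}
\label{eq:estimate}
\|\theta^{(i)}-\theta\|\le2\delta+1/i\le3\delta.
\end{equation}
By Lemma~\ref{lem:stable}, $\|x(\theta^{(i)})\|_1\le C$. As $i\ge\sqrt j$ is large, the cap $i^3$ in Step~2 is not reached, and stage $i$ uses each rule $\phi$ at least $w_i\,x_\phi(\theta^{(i)})$ times.

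Let $k$ and $\hat p$ be the counts and the empirical profile after the main batch of stage $j$. On $G$ we have $\|\hat p-\theta\|\le\delta$. Monotonicity, superadditivity and homogeneity of $I_{a^*}(\cdot,\hat p)$, followed by Lemma~\ref{lem:stable}, give
\[
I_{a^*}(k,\hat p)\ge\sum_{i=j_0+u}^{j}w_i\,I_{a^*}(x(\theta^{(i)}),\hat p)\ge(1-C\delta)\sum_{i=j_0+u}^{j}w_i\ge j^2+\tfrac12j^{19/10}-O(j^{11/6}).
\]
Since $19/10>11/6$, this exceeds $b_j$ for large $j$, and no backup batch is run.

The main batch of stage $j$ is determined by $R_{j-1}$. If $\|\theta^{(j)}-\theta\|\le3\delta$, then by Lemma~\ref{lem:stable} its expected number of mistakes given $R_{j-1}$ is at most $w_j(\kappa+C\delta)+|\Phi|$. By \eqref{eq:estimate}, this condition fails with probability at most $\PP_\theta[G^c]$. Each batch has at most $L_j$ members, so
\[
B_j\le w_j(\kappa+C\delta)+|\Phi|+2L_j\,\PP_\theta[G^c]=(\kappa+o(1))\,2j.\qedhere
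\]
\end{proof}

The next two lemmas use the method of types. The record $R_j$ has length at most $2|\Phi|j^4$, so it has at most $j^{C}$ possible types. For a profile $p$, let $\ell_p(r)$ be the product of $p_\phi(a)$ over the entries $(\phi,a)$ of $r$. If Steps~2 and~3 are run with the outcomes of each rule $\phi$ drawn from $p_\phi$, then a possible value $r$ of $R_j$ occurs with probability $\ell_p(r)$. Hence $\PP_\theta[R_j=r]=\ell_\theta(r)$, and
\begin{equation}
\label{eq:total}
\sum_r\ell_p(r)=1\qquad\text{for every profile }p,
\end{equation}
where the sum is over the possible values of $R_j$. If $r$ has counts $k$ and empirical profile $\hat p$, then
\begin{equation}
\label{eq:types}
\ell_{\hat p}(r)=\exp\Big(-\sum_\phi k_\phi H(\hat p_\phi)\Big),\qquad
\ell_\theta(r)=\ell_{\hat p}(r)\exp\Big(-\sum_\phi k_\phi D(\hat p_\phi\|\theta_\phi)\Big).
\end{equation}
We write $\tau_j$ for the type of $R_j$.

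\begin{lemma}
\label{lem:start}
Consider $\Pi_\beta$ with $\beta>0$. For every type $\tau$ of strength at least $b_{j-1}$ and every $t$,
\[
\PP_\theta[\tau_{j-1}=\tau,\ T_j=t]\le\mu_j(t)\,\PP_\theta[\tau_{j-1}=\tau]+e^{-\beta b_{j-1}}.
\]
\end{lemma}

\begin{proof}
The $K$ possible values of $R_{j-1}$ of type $\tau$ all have the same probability. The bound on the strength gives $\sum_\phi k_\phi H(\hat p_\phi)\ge\beta b_{j-1}$, so by \eqref{eq:types} this probability is at most $e^{-\beta b_{j-1}}$. We have $T_j=t$ exactly when $\rho/K$ lies in a certain interval of length $\mu_j(t)$. This happens for at most $K\mu_j(t)+1$ values of $\rho$.
\end{proof}

Call $\tau_j$ \emph{good} if $I(R_j)\ge b_j$ and $g(R_j)=a^*$.

\begin{lemma}
\label{lem:guess}
The probability that $\tau_j$ is not good is $O(j^{C}e^{-b_j})$.
\end{lemma}

\begin{proof}
Suppose first that $I(R_j)<b_j$. Then the backup batch of stage $j$ was run, so the counts of $R_j$ satisfy $k_\phi\ge j^3$ for all $\phi$. In particular, $k\ge j^3x(\theta)/\|x(\theta)\|_1$ in every coordinate. By Lemma~\ref{lem:stable} there is a constant $\delta\in(0,1]$ such that $I_{a^*}(x(\theta),p)\ge1/2$ whenever $\|p-\theta\|\le\delta$. On $G(j^3,\delta)$ we would then have $I(R_j)\ge j^3/(2\|x(\theta)\|_1)$, which exceeds $b_j$ for large $j$. So, for large $j$, \eqref{eq:hoeffding} gives
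\[
\PP_\theta[I(R_j)<b_j]\le\PP_\theta[G(j^3,\delta)^c]\le Ce^{-2\delta^2j^3}\le e^{-b_j}.
\]

Now take a type with strength at least $b_j$ and guess $a\ne a^*$. The true state $\theta$ is one of the states in the infimum that defines $I_a$, so $\sum_\phi k_\phi D(\hat p_\phi\|\theta_\phi)\ge b_j$. By \eqref{eq:types}, every record $r$ of this type has $\ell_\theta(r)\le e^{-b_j}\ell_{\hat p}(r)$. These records share the same $\hat p$, so by \eqref{eq:total} the type has probability at most $e^{-b_j}$. Summing over the at most $j^C$ types completes the proof.
\end{proof}

It remains to combine these estimates.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Consider $\Pi_\beta$ with $\beta>0$, and let agent $n$ belong to stage $j>j_0$. Then $e^{j^2}\le n\le e^{(j+1)^2}$. Since $b_{j-1}=(j+2)^2$,
\begin{equation}
\label{eq:slack}
e^{-b_{j-1}}\le e^{-2j}/n.
\end{equation}
If agent $n$ errs, then one of the following two events occurs.
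\begin{enumerate}
\item The type $\tau_{j-1}$ is not good. By Lemma~\ref{lem:guess} and \eqref{eq:slack}, this has probability $o(1/n)$.
\item The type $\tau_{j-1}$ is good, agent $n$ is in the burst, and she errs. For $1\le i<L_j$, consider the conditional probability, given $R_{j-1}$, that the burst has an $i$\textsuperscript{th} member and she errs. Steps~2 and~3 use $R_{j-1}$ only through its type, so this probability is a function $\eta_i(\tau_{j-1})$. Note that $\sum_i\EE_\theta[\eta_i(\tau_{j-1})]=B_j$. Since $T_j$ is a function of $R_{j-1}$, the event has probability
\[
\sum_{\tau\text{ good}}\ \sum_{i=1}^{L_j-1}\PP_\theta[\tau_{j-1}=\tau,\ T_j=n-i+1]\,\eta_i(\tau)\le\frac{B_j}{(n-L_j)Z_j}+j^CL_j\,e^{-\beta b_{j-1}},
\]
by Lemma~\ref{lem:start}. We have $Z_j=2j+O(1)$ and $L_j=o(n)$, so by Lemma~\ref{lem:burst} the first term is at most $(\kappa+o(1))/n$. By \eqref{eq:slack} the second is $o(n^{-\beta})$.
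\end{enumerate}
Adding the two probabilities gives the bound on $e_n(\theta)$.

By Lemma~\ref{lem:guess}, the expected number of mistakes in stage $i$ outside the burst is $O(n_{i+1}\,i^Ce^{-b_{i-1}})=O(i^Ce^{-2i})$, which is summable. Lemma~\ref{lem:burst} then gives
\[
M_n(\theta)\le O(1)+\sum_{i=j_0}^jB_i\le(\kappa+o(1))\,j^2\le(\kappa+o(1))\log n.
\]

Finally, consider $\Pi'$. Its records have the same law as those of $\Pi_0$, so Lemmas~\ref{lem:burst} and~\ref{lem:guess} apply with $\beta=0$. In place of Lemma~\ref{lem:start} we have the identity $\PP_\theta[\tau_{j-1}=\tau,\ T_j=t]=\mu_j(t)\,\PP_\theta[\tau_{j-1}=\tau]$. The computation above, now with $T_j=n-i$, bounds the probability of the second event by $B_j/((n-L_j)Z_j)$. Agent $n$ may also err because she is $T_j$. This has probability $\mu_j(n)\le1/(nZ_j)=o(1/n)$. Hence $e_n(\theta)\le(\kappa_0(\theta)+o(1))/n$.
\end{proof}

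\section{Binary Signals}
\label{sec:binary}

Let $S=A=\{0,1\}$, and identify a state with the probability $q$ of the signal $1$. There are two rules: play the signal, or play its opposite. They give the same entropy and the same relative entropies, and their costs are $q$ and $1-q$ in some order. The program in Definition~\ref{def:kappa} is solved by using only the cheaper rule. So
\begin{equation}
\label{eq:binary}
\kappa_\beta(q)=\min\{q,1-q\}\cdot\max\Big\{\frac{1}{\inf_{q'}d(q\|q')},\ \frac{\beta}{h(q)}\Big\},
\end{equation}
where $q'$ ranges over the states with the other correct action.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Theta=\{q_0,q_1\}$ with $\alpha(q_\theta)=\theta$. By \eqref{eq:binary}, $\kd=\sum_\theta\pi_\theta\kappa_1(q_\theta)$ and $\kr=\sum_\theta\pi_\theta\kappa_0(q_\theta)$. The upper bounds follow from Theorem~\ref{thm:general} by averaging over the prior.

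For the lower bounds we may assume that $\PP[a_n\ne\theta]=O(1/n)$. Then the error is $O(1/n)$ in both states, and the protocol is consistent. In the proof of the lower bounds of Theorem~\ref{thm:general} we showed that $M_n(q_\theta)\ge(\kappa_\beta(q_\theta)-o(1))\log n$, with $\beta=1$ for deterministic protocols and $\beta=0$ for randomized ones. Averaging over the prior, $\sum_{i\le n}\PP[a_i\ne\theta]$ is at least $(\kd-o(1))\log n$ in the first case and $(\kr-o(1))\log n$ in the second. This implies the bounds on the upper limit.
\end{proof}

\paragraph{Symmetric signals.}
Let $q_1=1-q_0=q>1/2$, and let $y$ and $z$ be as in \eqref{eq:prss}. Then
\[
\kr=\frac{1}{(z-1)\log z},\qquad\frac{\kd}{\kr}=\max\Big\{1,\ \frac{(2q-1)\log z}{h(q)}\Big\}.
\]
The last fraction increases from $0$ to $\infty$ as $q$ goes from $1/2$ to $1$, and equals $1$ at $q^*\approx0.752$. So randomization lowers the constant exactly when $q>q^*$. As $q\to1$, the factor gained is asymptotic to $1/(1-q)$.

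To compare with~\cite{prss}, recall Hoeffding's lemma, which gives $\log(1-t+tz)-t\log z\le(\log z)^2/8$ for $t\in[0,1]$. Since $1<y<z$, we may take $t=(y-1)/(z-1)$, and the left side becomes $\log y-(y-1)/y$. Multiplying by $y$ gives $1/\kappa_\star\le(z-1)(\log z)/8$. Thus $\kr\le\kappa_\star/8$ for all $q$, and $\kd\le\kappa_\star/8$ for $q\le q^*$.

\paragraph{A coin of unknown bias.}
Suppose that the agents know only that the coin is biased, and must guess in which direction. This is the case $\Theta=(0,1)\setminus\{1/2\}$, with $\alpha(q)=1$ exactly when $q>1/2$. The infimum in \eqref{eq:binary} is $d(q\|\frac12)=\log2-h(q)$. By Theorem~\ref{thm:general}, a single deterministic protocol achieves
\[
e_n(q)\le\Big(\frac{\min\{q,1-q\}}{\min\{h(q),\ \log2-h(q)\}}+o(1)\Big)\frac1n
\]
for every $q\ne1/2$, and no consistent deterministic protocol has a smaller constant at any $q$.

\end{document}
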